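\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\head}[1]{\vskip 5mm\noindent #1\par\nopagebreak\vskip 2mm}
\newcommand{\bib}[3]{\vskip 2mm\noindent{\scshape #1} -- {\it #2}, #3.\par}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\noindent A GAUSS--MARKOV THEOREM FOR CONVEX PENALTIES\\
IN ILL-POSED INVERSE PROBLEMS
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\head{ABSTRACT}

A penalized estimator for an inverse problem can fit the data by ordinary least
squares, or through a loss in which the operator has been inverted. We prove
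that, under Gaussian noise, the second choice never gains more than a universal
factor. For every invertible operator and every convex penalty used with the
inverted loss, there is a convex penalty for ordinary least squares whose
reconstruction risk is at most $(3+\sqrt5)/2$ times as large, at every signal.
No constant below $2$ is possible. The converse fails by at least a multiple of
the squared condition number, and in a deconvolution problem the Lasso is
consistent while no convex penalty makes the inverted loss consistent. Finally,
least squares with one fixed convex penalty satisfies an oracle inequality in
the reconstruction norm, and is adaptive without any parameter choice rule.

\head{INTRODUCTION AND NOTATION}

We wish to recover a signal $x_0$ from the observations
\begin{equation}\label{model}
y(t_i)=F(x_0)(t_i)+\epsilon_i,\qquad i=1,\dots,n,
\end{equation}
where $F$ is a known linear operator with small singular values and the errors
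are independent $N(0,\sigma^2)$ variables. Given a convex penalty $J$, two
estimators are natural:
\begin{align}
\tilde x_J&=\arg\min_x\ \tfrac12|y-Fx|^2+J(x),\label{ord}\\
\hat x_J&=\arg\min_x\ \tfrac12|F^{-1}(y-Fx)|^2+J(x).\label{ada}
\end{align}
We say that \eqref{ord} uses the \emph{ordinary loss} and \eqref{ada} the
\emph{adapted loss}. The ordinary loss measures the residual in the norm in
which the noise is white. The adapted loss measures it in the norm in which the
estimator is judged, for our criterion is the reconstruction risk
$$R(\check x,x_0)=\bE|\check x-x_0|^2 .$$

The form \eqref{ord} is that of variational regularization, as in Daubechies et
al.\ (2004). The form \eqref{ada} amounts to inverting the operator and then
denoising, which is the principle of the wavelet--vaguelette method of Donoho
(1995) and of its many descendants. Loubes (2008) put the two side by side. He
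proved that \eqref{ada}, with a weighted $l^1$ penalty in the singular basis,
is adaptive up to a logarithm over a scale of Besov bodies. He obtained a much
weaker upper bound for \eqref{ord}, and argued that the loss should therefore
be fitted to the operator.

For a penalty which is a sum over the singular coordinates, the matter is
settled by a change of weights: multiplying the $j$th term by the square of the
$j$th singular value turns \eqref{ada} into \eqref{ord}. No such device exists
for total variation, for an $l^1$ norm in another basis, or for a shape
constraint. The two families of estimators are then different, and the question
is whether the adapted loss can achieve something that the ordinary loss cannot.
\vskip .1in

Earlier results concern special cases. If $J$ is the indicator of a subspace,
then $\tilde x_J$ is at least as good as $\hat x_J$. This is the Gauss--Markov
theorem in the form of Aitken (1935). The description of admissible linear
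estimators by Cohen (1966) and Rao (1976) plays the same role for quadratic
penalties. For Besov and $l^1$ penalties, optimal rates for \eqref{ord} are
proved by Hohage and Miller (2019), Weidling et al.\ (2020) and Rastogi et al.\
(2026), under assumptions which tie the operator to the penalty. In sparse
regression the adapted loss is known as preconditioning. Jia and Rohe (2015)
and Wauthier et al.\ (2013) study its effect on support recovery by the Lasso,
which can be favourable or not. We know of no comparison valid for general
operators and penalties.
\vskip .1in

Our main result is that for every $F$ and every $J$ there is a convex penalty
$\tilde J$ such that
\begin{equation}\label{main}
R(\tilde x_{\tilde J},x_0)\leq c_0\,R(\hat x_J,x_0)\quad\text{for all }x_0,
\qquad c_0=\frac{3+\sqrt5}{2}<2.62 .
\end{equation}
There is no remainder term, and $c_0$ depends neither on the dimension nor on
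the conditioning of $F$. One may replace $\hat x_J$ by any $1$-Lipschitz
function of $F^{-1}y$. Every rate and every oracle inequality for the risk of
such a method thus holds, up to $c_0$, for a penalized least squares estimator.
The best constant in \eqref{main} is at least $2$, and there is no such
inequality in the other direction.

We also show that one penalty can stand for a whole family of methods. Oracle
inequalities for inverse problems usually come from selecting or averaging
estimators with the help of the data, see Cavalier et al.\ (2002), Loubes and
Lude\~na (2008) and Dalalyan and Salmon (2012). Loubes (2008) stressed that the
$l^1$ penalty needs no such step. We extend this property to arbitrary families
of estimators \eqref{ada}, in the reconstruction norm and with the ordinary loss.

The idea of the proofs is to choose the penalty so that, under a given prior,
the residual has exactly the law of the noise. Optimal transport provides such
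a penalty, and the resulting estimator turns out to be efficient in all
Euclidean norms at once. We rely on the contraction theorem of Caffarelli
(2000), which was applied to Gaussian mixtures by Valdimarsson (2007), and on a
transport inequality of Kolesnikov (2004). Garc\'{\i}a Trillos and Sen (2023)
and Jaffe et al.\ (2025) also build denoisers from optimal transport, but they
prescribe the law of the estimate and not that of the residual.

These are existence results. The new penalty depends on $F$ and on the noise
level, and we do not claim that it can be computed quickly. The Gaussian
assumption, which is stronger than that of Loubes (2008), is used in an
essential way.
\vskip .1in

Section 1 sets up the model. Inequality \eqref{main} is proved in Section 2.
Section 3 contains the oracle inequality and the rates of convergence. Section 4
gives the lower bounds, and Section 5 treats a deconvolution example.

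\head{1. INVERSE PROBLEM MODEL AND LOSS FUNCTIONS}

Let $(\la_j;\varphi_j,\psi_j)_{j\leq n}$ be a singular system of $F$ for the
empirical scalar product, with $\la_1\geq\dots\geq\la_n>0$. As in Loubes
(2008), signals belong to the span of the $\psi_j$. Taking coordinates in the
two singular bases, we write \eqref{model} as
$$y=Fx_0+\eps\xi,\qquad F=\mathrm{diag}(\la_j),\qquad \xi\sim N(0,I_n),\qquad
\eps=\sigma/\sqrt n .$$
The level $\eps>0$ is known. The Euclidean norm is $|\cdot|$, and for a positive
semidefinite matrix $Q$ we set $\langle a,b\rangle_Q=\langle a,Qb\rangle$ and
$|a|_Q^2=\langle a,a\rangle_Q$. The vector $x_{>k}$ is obtained from $x$ by
setting its first $k$ coordinates to zero.

\begin{description}
\item[Penalties] A penalty is a convex lower semicontinuous function
$J:\bR^n\to(-\infty,+\infty]$ which is not identically infinite. It does not
depend on the data.
\item[Two-step estimators] A two-step estimator is $x_T=T(F^{-1}y)$, where
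$T:\bR^n\to\bR^n$ is $1$-Lipschitz.
\end{description}

The estimator $\hat x_J$ is a two-step estimator, $T$ being the proximal map of
$J$. Other examples are spectral filters with values in $[0,1]$, soft
thresholding at fixed levels in an orthonormal basis or a Parseval frame, and
all compositions and averages of these.

It is convenient to work in the data space. Put
$$Y=y/\eps=\theta+\xi,\qquad \theta=Fx_0/\eps,\qquad v_j=\eps^2\la_j^{-2},
\qquad V=\mathrm{diag}(v_j).$$
The change of variable $x\mapsto Fx/\eps$ carries $|\cdot|$ to $|\cdot|_V$.
Two-step estimators become the functions of $Y$ which are $1$-Lipschitz for
$|\cdot|_V$.

Let $\cG$ be the set of gradients of differentiable convex functions on $\bR^n$
which are $1$-Lipschitz for $|\cdot|$. By Moreau (1965), $g\in\cG$ if and only
if $\mathrm{Id}-g$ is the proximal map of a penalty $J_0$. With
$J(x)=\eps^2J_0(Fx/\eps)$, this says that $g(Y)$ is the normalized residual
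$(y-F\tilde x_J)/\eps$. The estimators \eqref{ord} therefore correspond to the
elements of $\cG$, and
\begin{equation}\label{riskg}
R(\tilde x_J,x_0)=r(g,\theta):=\bE\,|\xi-g(\theta+\xi)|_V^2 .
\end{equation}
The difficulty is that $\cG$ is defined by one Euclidean structure while the
risk is measured in another.

\head{2. ESTIMATION USING A TRANSPORT PENALTY}

Let $\mu$ be a probability on $\bR^n$ with finite support. Under $\bE_\mu$, the
vector $\theta$ has law $\mu$ and is independent of $\xi$. The density $p_\mu$
of $Y=\theta+\xi$ is smooth and positive, and
$$\nabla^2(-\log p_\mu)(y)=I-\mathrm{Cov}(\theta\mid Y=y)\preceq I .$$
We use three known facts.
\begin{itemize}
\item There is a gradient of a convex function, denoted by $g_\mu$, such that
$g_\mu(Y)\sim N(0,I_n)$ (Brenier, 1991).
\item As both densities are smooth and positive on $\bR^n$, $g_\mu$ is a smooth
diffeomorphism of $\bR^n$ (Cordero-Erausquin and Figalli, 2019, Corollary 5).
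\item As $\nabla^2(-\log p_\mu)\preceq I$ and the target is $N(0,I_n)$, $g_\mu$
is $1$-Lipschitz (Caffarelli, 2000; see Chewi and Pooladian, 2023, Theorem 1,
for this form).
\end{itemize}
Hence $g_\mu\in\cG$. We call the corresponding penalty the \emph{transport
penalty} of $\mu$. Its definition involves no choice of a norm for the error.

\begin{thm}\label{bayes}
For every positive definite matrix $Q$ and every map $T:\bR^n\to\bR^n$ which is
$1$-Lipschitz for $|\cdot|_Q$,
$$\bE_\mu|Y-g_\mu(Y)-\theta|_Q^2\leq c_0\,\bE_\mu|T(Y)-\theta|_Q^2 .$$
\end{thm}

The proof compares two Gaussian integrations by parts, one in the noise $\xi$
and one in the residual $g_\mu(Y)$. Here is the second.

\begin{lem}\label{ibp}
Let $w:\bR^n\to\bR^n$ be Lipschitz and $C^1$, with
$\langle u,Dw(y)u\rangle\geq0$ for all $u,y$. Then
$$\bE_\mu\,\tr\big(Dg_\mu(Y)^{-1}Dw(Y)\big)\leq
\bE_\mu\langle g_\mu(Y),w(Y)\rangle .$$
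\end{lem}

\begin{proof}
Let $Z=g_\mu(Y)$ and $f=w\circ g_\mu^{-1}$. Then $Z$ is standard Gaussian,
$f(Z)=w(Y)$ is square integrable, and the trace in the statement is
$\mathrm{div}f(Z)$. It is nonnegative because $Dg_\mu$ is symmetric positive
definite. Let $\chi$ be smooth and compactly supported, with $0\leq\chi\leq1$
and $\chi=1$ near $0$, and put $\chi_L=\chi(\cdot/L)$. Integration by parts gives
$$\bE\,\chi_L(Z)\,\mathrm{div}f(Z)=\bE\,\chi_L(Z)\langle Z,f(Z)\rangle
-\bE\langle\nabla\chi_L(Z),f(Z)\rangle .$$
Let $L\to\infty$, using Fatou's lemma on the left and dominated convergence on
the right.
\end{proof}

\begin{proof}[Proof of Theorem \ref{bayes}]
Write $\bE$ for $\bE_\mu$, and set $Z=g_\mu(Y)$ and $M=Dg_\mu(Y)$. The error of
the transport estimator is $a=\xi-Z$. Let $\rho=\bE|T(Y)-\theta|_Q^2$.

\emph{Step 1: comparison with a smooth map.} Let $S$ be $C^1$ and $1$-Lipschitz
for $|\cdot|_Q$. Put $b=S(Y)-\theta$ and $B=DS(Y)$. We claim that
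\begin{equation}\label{step1}
\bE|a|_Q^2\leq\bE\langle a,b\rangle_Q+\bE\,\tr(B^{\top}QB).
\end{equation}
Consider $w(y)=Q(y-S(y))$ and $H=Dw(Y)=Q(I-B)$. Lemma \ref{ibp} applies to $w$,
since $\langle u,Dw\,u\rangle=|u|_Q^2-\langle u,DS\,u\rangle_Q\geq0$. Moreover
$Q(a-b)=w(Y)-QZ$, so that
\begin{align*}
\bE\langle a,a-b\rangle_Q
&=\bE\langle\xi,w(Y)\rangle-\bE\langle\xi,QZ\rangle-\bE\langle Z,w(Y)\rangle
+\bE|Z|_Q^2\\
&\leq\bE\,\tr\big(H-QM-M^{-1}H+Q\big).
\end{align*}
We integrated by parts in $\xi$ in the first two terms, and used Lemma
\ref{ibp} in the third and the law of $Z$ in the fourth.

We bound the trace pointwise. Let $(e_i)$ be an orthonormal basis of
eigenvectors of $M$, with eigenvalues $m_i>0$. Set $q_i=|e_i|_Q^2$ and
$h_i=1-\langle e_i,Be_i\rangle_Q/q_i\geq0$, so that
$\langle e_i,He_i\rangle=q_ih_i$. The trace equals
\begin{align*}
\sum_iq_i\Big(h_i+1-m_i-\frac{h_i}{m_i}\Big)
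&\leq\sum_iq_i(1-\sqrt{h_i})^2\leq\sum_iq_i(1-h_i)^2\\
&=\sum_i\frac{\langle e_i,Be_i\rangle_Q^2}{|e_i|_Q^2}
\leq\sum_i|Be_i|_Q^2=\tr(B^\top QB).
\end{align*}
This proves \eqref{step1}. No commutation between $M$ and $Q$ was needed.

\emph{Step 2: raising the noise level.} Let $\kappa>0$ and $s=\sqrt{1+\kappa}$.
For $y\in\bR^n$, let $T_s(y)$ be the fixed point of the strict contraction
$$u\longmapsto T\big(s^{-1}y+(1-s^{-1})u\big).$$
If $u=T_s(y)$ and $u'=T_s(y')$, then
$|u-u'|_Q\leq s^{-1}|y-y'|_Q+(1-s^{-1})|u-u'|_Q$. Hence $T_s$ is $1$-Lipschitz
for $|\cdot|_Q$. If $y=\theta+s\zeta$, the fixed point equation reads
$u=T(\theta+\zeta+(1-s^{-1})(u-\theta))$. Therefore
$|u-\theta|_Q\leq|T(\theta+\zeta)-\theta|_Q+(1-s^{-1})|u-\theta|_Q$, that is
\begin{equation}\label{step2}
|T_s(\theta+s\zeta)-\theta|_Q\leq s\,|T(\theta+\zeta)-\theta|_Q .
\end{equation}
(For a proximal map, this is the classical monotonicity of the Yosida
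approximation.)

\emph{Step 3: smoothing.} Let $\xi'\sim N(0,I_n)$ be independent of
$(\theta,\xi)$, let $\bE'$ be the expectation over $\xi'$, and take
$S(y)=\bE'\,T_s(y+\sqrt\kappa\,\xi')$. This map is smooth and $1$-Lipschitz for
$|\cdot|_Q$, and
$\sqrt\kappa\,\partial_iS(y)=\bE'[\xi_i'\,T_s(y+\sqrt\kappa\,\xi')]$. Bessel's
inequality for the orthonormal system $1,\xi_1',\dots,\xi_n'$ gives
$$|S(y)-\theta|_Q^2+\kappa\sum_i|\partial_iS(y)|_Q^2
\leq\bE'|T_s(y+\sqrt\kappa\,\xi')-\theta|_Q^2 .$$
Put $y=Y$ and integrate. Since $\xi+\sqrt\kappa\,\xi'$ has the law of $s\xi$,
\eqref{step2} yields
$$\bE|b|_Q^2+\kappa\,\bE\,\tr(B^\top QB)\leq(1+\kappa)\rho .$$
Now insert $\langle a,b\rangle_Q\leq\frac\kappa4|a|_Q^2+\frac1\kappa|b|_Q^2$ in
\eqref{step1}. For $\kappa<4$ we get
$$\bE|a|_Q^2\leq\frac{4(1+\kappa)}{\kappa(4-\kappa)}\,\rho ,$$
and the factor equals $c_0$ for $\kappa=\sqrt5-1$.
\end{proof}

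A minimax argument of the usual kind now removes the prior. It applies because
$\cG$ is convex, so that an average of estimators \eqref{ord} is again of the
form \eqref{ord}.

\begin{lem}\label{minimax}
Let $\beta:\bR^n\to[0,\infty)$ satisfy
$\int r(g_\mu,\theta)\,d\mu(\theta)\leq\int\beta\,d\mu$ for every finitely
supported probability $\mu$. Then some $g\in\cG$ satisfies
$r(g,\theta)\leq\beta(\theta)$ for all $\theta\in\bR^n$.
\end{lem}

\begin{proof}
For a finite set $\Theta$ containing $0$ and for $\eta>0$, let
$$\cG_{\Theta,\eta}=\{g\in\cG:\ r(g,\theta)\leq\beta(\theta)+\eta
\text{ for all }\theta\in\Theta\}.$$
Let $U\subset\bR^\Theta$ be the set of vectors which dominate
$(r(g,\theta))_{\theta\in\Theta}$ coordinatewise for some $g\in\cG$. It is
convex, since $r$ is convex in $g$. If $\cG_{\Theta,\eta}$ were empty, then
$\beta+\eta\notin U$, and some nonzero $\mu\in\bR^\Theta$ would satisfy
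$\langle\mu,u\rangle\geq\langle\mu,\beta+\eta\rangle$ for all $u\in U$. As $U$
is stable under adding nonnegative vectors, $\mu$ is nonnegative, and we may
normalize it to be a probability. Taking $u=r(g_\mu,\cdot)$ contradicts the
assumption. So $\cG_{\Theta,\eta}$ is not empty.

The set $\cG$ is closed under locally uniform convergence, and
$r(\cdot,\theta)$ is continuous on it by dominated convergence. Since
$|g(0)|\leq|\xi-g(\xi)|+2|\xi|$, a bound on $r(g,0)$ gives a bound on $|g(0)|$.
By the Arzel\`a--Ascoli theorem the sets $\cG_{\Theta,\eta}$ are compact. Any
finite intersection of them contains another one, so they have a common element.
\end{proof}

\begin{thm}\label{GM}
For every two-step estimator $x_T$ there is a penalty $\tilde J$ such that
$$R(\tilde x_{\tilde J},x_0)\leq c_0\,R(x_T,x_0)\qquad
\text{for all }x_0\in\bR^n .$$
In particular, \eqref{main} holds for every penalty $J$.
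\end{thm}

\begin{proof}
Theorem \ref{bayes} with $Q=V$ gives the assumption of Lemma \ref{minimax} for
$\beta(\theta)=c_0R(x_T,\eps F^{-1}\theta)$. Conclude by \eqref{riskg}.
\end{proof}

\head{3. ADAPTIVITY AND RATES OF CONVERGENCE}

Consider now a finite or countable family of two-step estimators $x_{T_m}$, for
instance several penalties in \eqref{ada}, each with a grid of smoothing
parameters. Attach to each $m$ a weight $\pi_m>0$, with $\sum_m\pi_m\leq1$, and
a resolution level $k_m\in\{1,\dots,n\}$. The level $k_m$ puts no constraint on
$T_m$, and the same estimator may be listed with several levels.

\begin{thm}\label{oracle}
There is a penalty $\tilde J$ such that, for all $x_0\in\bR^n$,
\begin{equation}\label{oi}
R(\tilde x_{\tilde J},x_0)\leq\min_m\Big\{3R(x_{T_m},x_0)+3|(x_0)_{>k_m}|^2
+\frac{16\,\eps^2}{\la_{k_m}^2}\log\frac{\la_1^2}{\pi_m\la_{k_m}^2}\Big\}.
\end{equation}
\end{thm}

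We need to know how $g_\mu$ varies with $\mu$. The next lemma is a special case
of an inequality of Kolesnikov (2004), which extends that of Talagrand (1996);
see Bogachev and Kolesnikov (2013, Proposition 2.4). We recall the argument.

\begin{lem}\label{stab}
If $\mu,\nu$ are finitely supported probabilities and $\mu\geq q\nu$ with
$q>0$, then $\bE_\nu|g_\mu(Y)-g_\nu(Y)|^2\leq2\log(1/q)$.
\end{lem}

\begin{proof}
The matrix $N=(Dg_\nu)^{-1}Dg_\mu$ has positive eigenvalues, so
$\log\det N\leq\tr N-n$. By the change of variables formula,
\begin{align*}
\log\frac1q\geq\log\frac{p_\nu}{p_\mu}
&=\tfrac12|g_\mu|^2-\tfrac12|g_\nu|^2-\log\det N\\
&\geq\tfrac12|g_\mu-g_\nu|^2+\big(\langle g_\nu,g_\mu\rangle-\tr N\big)
+\big(n-|g_\nu|^2\big).
\end{align*}
Under $\bE_\nu$ the first bracket has nonnegative mean, by Lemma \ref{ibp} with
$w=g_\mu$, and the second has mean zero.
\end{proof}

This bound is in the norm of the data space. Converting it directly to the
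reconstruction norm would cost a factor $\la_n^{-2}$. We avoid this by applying
it once for each frequency, with a different prior $\nu$ each time.

\begin{proof}[Proof of Theorem \ref{oracle}]
Let $\beta(\theta)$ be the right side of \eqref{oi}. The minimum is attained,
because $\pi_m\to0$ if the family is infinite. Fix a finitely supported $\mu$.
Let ${\bf m}={\bf m}(\theta)$ be a minimizing index, ${\bf k}=k_{\bf m}$, and
$a=\xi-g_\mu(Y)$. Write $R_m(\theta)$ for the risk of $x_{T_m}$. By Lemma
\ref{minimax} it is enough to show that
$\bE_\mu|a|_V^2\leq\bE_\mu\beta(\theta)$.

Let $A$ be an event determined by $\theta$, of probability $q>0$, and let $\nu$
be the law of $\theta$ given $A$. Suppose that $0\preceq W\preceq vI$ and
$\bE_\nu|\xi-g_\nu(Y)|_W^2\leq c_0\rho$. The triangle inequality and Lemma
\ref{stab} give
\begin{equation}\label{event}
\bE_\mu\big[1_A|a|_W^2\big]\leq q\Big(\sqrt{c_0\rho}+\sqrt{2v\log(1/q)}\Big)^2
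\leq3q\rho+16\,v\,q\log\frac1q ,
\end{equation}
where the last step is the Cauchy--Schwarz inequality with $c_0/3+1/8<1$.

Since the $v_j$ are nondecreasing, $|a|_V^2=L_1+L_2$ with
$$L_1=\sum_{j=1}^n\min(v_j,v_{\bf k})\,a_j^2,\qquad
L_2=\sum_{l=1}^{n-1}(v_{l+1}-v_l)\,1_{\{{\bf k}\leq l\}}\,|a_{>l}|^2 .$$

To bound $L_1$, apply \eqref{event} to each event $\{{\bf m}=m\}$ of
probability $q_m>0$, with $W=\mathrm{diag}(\min(v_j,v_{k_m}))$ and $v=v_{k_m}$.
As $W\preceq V$, Theorem \ref{bayes} allows $\rho=\bE_\nu R_m(\theta)$. Put
$w_m=\pi_mv_1/v_{k_m}$. We have
$$q_m\log\frac1{q_m}\leq q_m\log\frac1{w_m}+w_m-q_m,\qquad
\sum_mv_{k_m}w_m\leq v_1 .$$
Summing over $m$, we obtain
\begin{equation}\label{low}
\bE_\mu L_1\leq3\,\bE_\mu R_{\bf m}(\theta)
+16\,\bE_\mu\Big[v_{\bf k}\log\frac1{w_{\bf m}}\Big]
-16\,\bE_\mu(v_{\bf k}-v_1).
\end{equation}

To bound $L_2$, apply \eqref{event} to $\{{\bf k}\leq l\}$, with $v=1$ and $W$
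the orthogonal projection on the coordinates $j>l$. Theorem \ref{bayes} with
$T=0$ and $Q=W+\eta I$, $\eta\downarrow0$, allows
$\rho=\bE_\nu|\theta_{>l}|^2$. Since $q\log(1/q)\leq1-q$,
$$\bE_\mu\big[1_{\{{\bf k}\leq l\}}|a_{>l}|^2\big]
\leq3\,\bE_\mu\big[1_{\{{\bf k}\leq l\}}|\theta_{>l}|^2\big]
+16\,\bP_\mu({\bf k}>l).$$
This is also true if the event has probability zero. Multiplying by
$v_{l+1}-v_l$ and summing over $l$ gives
\begin{equation}\label{high}
\bE_\mu L_2\leq3\,\bE_\mu|\theta_{>{\bf k}}|_V^2+16\,\bE_\mu(v_{\bf k}-v_1).
\end{equation}
The right sides of \eqref{low} and \eqref{high} add up to $\bE_\mu\beta(\theta)$.
\end{proof}

The ratio $\la_1^2/\la_k^2$ inside the logarithm cannot be avoided by any
estimator. This follows from the argument of Brown and Low (1996). Take two
candidates with weights $1/2$: the zero estimator with level $1$, and the
projection on $\psi_k$ with level $k$. Suppose that
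$R(\check x,0)\leq C\eps^2\la_1^{-2}$, and let
$x_0=\eps\la_k^{-1}\sqrt L\,\psi_k$ with $L=\log(\la_1^2/\la_k^2)$. The
likelihood ratio of $x_0$ against $0$ has second moment $e^L$, so
$|\bE_{x_0}\check x|\leq\sqrt C\eps/\la_k$. Hence
$R(\check x,x_0)\geq\eps^2\la_k^{-2}(\sqrt L-\sqrt C)_+^2$, whereas the second
candidate has risk $\eps^2\la_k^{-2}$ at $x_0$.

Adaptivity does not require the penalty to have corners. Replacing $g$ by
$(1-\eta)g$, with $0<\eta<1$, increases the risk by at most $\eta\,\tr V$, by
convexity. The new proximal map $P=\mathrm{Id}-(1-\eta)g$ has a Lipschitz
inverse, so the new penalty is differentiable, with
$\nabla J_0=P^{-1}-\mathrm{Id}$.
\vskip .1in

In the rest of this section $\sigma$ is fixed, $n\geq2$, and we make the
following assumption.
\begin{description}
\item[Index of ill-posedness] For some $t>0$ and $C_F\geq1$ independent of $n$,
we have $C_F^{-1}j^{-t}\leq\la_j\leq C_Fj^{-t}$ for all $j\leq n$.
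\end{description}
The sign $\lesssim$ hides constants which depend neither on $n$ nor on $x_0$
within the stated class.

\begin{cor}\label{poly}
Fix $\alpha>0$ and consider at most $n^\alpha$ two-step estimators. There is a
penalty $\tilde J$ with the following property. For all $\gamma,K>0$ and all
$x_0$ such that $|(x_0)_{>k}|\leq Kk^{-\gamma}$ for every $k\geq1$,
$$R(\tilde x_{\tilde J},x_0)-3\min_mR(x_{T_m},x_0)
\lesssim\Big(\frac{\log n}n\Big)^{\frac{\gamma}{\gamma+t}} .$$
\end{cor}

\begin{proof}
List each estimator with each level $k\leq n$, and take uniform weights. The
last two terms of \eqref{oi} are then
$\lesssim k^{-2\gamma}1_{\{k<n\}}+k^{2t}n^{-1}\log n$. Choose
$k=\min\big(n,\lceil(n/\log n)^{1/(2\gamma+2t)}\rceil\big)$.
\end{proof}

The remainder is polynomially smaller than the usual rate
$n^{-2\gamma/(2\gamma+2t+1)}$ for smoothness $\gamma$. No relation is assumed
between the operator and the candidate penalties.

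As an illustration, take the Besov bodies
$$X_{s,p}(K)=\Big\{x:\ \sum_{j=1}^nj^{p(s+\frac12-\frac1p)}|x_j|^p\leq K^p\Big\},
\qquad s>0,\quad0<p\leq2,$$
and put $\delta=ps-(2t+1)(1-p/2)$. The scale studied by Loubes (2008) is
$\delta=0$.

\begin{cor}\label{besov}
There is a penalty $\tilde J$, depending on none of $s,p,K$, such that
$$\sup_{x_0\in X_{s,p}(K)}R(\tilde x_{\tilde J},x_0)\lesssim
\begin{cases}n^{-\frac{2s}{2s+2t+1}}&\text{if }\delta>0,\\[1mm]
(n/\log n)^{-\frac{2s}{2s+2t+1}}&\text{if }\delta=0.\end{cases}$$
\end{cor}

\begin{proof}
For $m\leq n$, let $T_m$ apply soft thresholding to the $j$th coordinate at
level $\tau_j\sqrt{v_j}$, where $\tau_j^2=(4t+4)\log_+(j/m)$. For an $N(z,1)$
observation, soft thresholding at level $\tau$ has risk at most
$e^{-\tau^2/2}+\min(z^2,1+\tau^2)$ (Donoho and Johnstone, 1994). For $j>m$ we
bound this minimum by $|z|^p(1+\tau^2)^{1-p/2}$. On $X_{s,p}(K)$ this gives
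$$R(x_{T_m},x_0)\lesssim\frac{m^{2t+1}}n
+n^{-(1-p/2)}\max_{m\leq j\leq n}j^{-\delta}\big(1+\log(j/m)\big)^{1-p/2}.$$
Take $m=\lceil n^{1/(2s+2t+1)}\rceil$. If $\delta>0$, the maximum is
$\lesssim m^{-\delta}$ and both terms are $\lesssim n^{-2s/(2s+2t+1)}$. If
$\delta=0$, it is $\lesssim(\log n)^{1-p/2}$, and $1-p/2=2s/(2s+2t+1)$.

Since $p\leq2$, Corollary \ref{poly} applies with $\gamma=s+\frac12-\frac1p$.
We have $(2t+1)\gamma=2ts+\delta/p$. Hence $\gamma>0$ and
$\gamma/(\gamma+t)\geq2s/(2s+2t+1)$, with strict inequality if $\delta>0$.
\end{proof}

For $\delta>0$ this is the classical minimax rate, see Donoho (1995). Johnstone
and Paul (2014) attain it adaptively with a nonconvex complexity penalty. Here
it is reached by the ordinary loss and a fixed convex penalty, for every $t>0$.

\head{4. COMMENTS ON THE CONSTANT AND ON THE CONVERSE}

In the linear Gauss--Markov theorem the constant is $1$. For convex penalties
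some loss is unavoidable.

\begin{thm}\label{two}
Suppose that \eqref{main} holds with a constant $c$ in place of $c_0$, for all
$n$, $F$, $\eps$ and $J$. Then $c\geq2$.
\end{thm}

\begin{proof}
We may assume $c\leq2$. Let $n=d+1$, $\eps=1$, $\la_1=\dots=\la_d=1$ and
$\la_n=d^{-1/4}$, so that $V=\mathrm{diag}(I_d,\sqrt d)$. Write
$x=(\bar x,x_n)$ with $\bar x\in\bR^d$. Let $J$ be zero on the cone
$\{|\bar x|\leq d^{-1/4}x_n\}$ and infinite outside. In the variable $\theta$
this cone is $C=\{|\bar\theta|\leq\theta_n\}$.

The estimator $\hat x_J$ is the projection of $F^{-1}y$ on the cone, so its
risk there is at most $\tr V=d+\sqrt d$. When $x_0=0$, its norm is the maximum
of $\langle F^{-1}\xi,x\rangle$ over the points of the cone with $|x|\leq1$.
This is at most $d^{-1/4}|\bar\xi|+d^{1/4}|\xi_n|$, whence
$R(\hat x_J,0)\leq4\sqrt d$. By assumption, some $g\in\cG$ satisfies
\begin{equation}\label{hyp}
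r(g,0)\leq8\sqrt d,\qquad r(g,\theta)\leq c\,\tr V\quad(\theta\in C).
\end{equation}

The first bound gives
$\bE\big[|\bar g(\xi)|+g_n(\xi)\big]\geq\bE|\bar\xi|-\sqrt8\,d^{1/4}-\sqrt8$.
Hence there are a point $z^0$ in the range of $g$ and a vector $u^0=(e,1)\in C$,
with $|e|=1$, such that
$$\langle z^0,u^0\rangle\geq\sqrt d-O(d^{1/4}).$$

Let $h(u)=\sup_y\langle g(y),u\rangle$, and fix $u\in C$ and $\xi$. By
monotonicity,
$$\langle g(\tau u+\xi)-g(y),\ \tau u+\xi-y\rangle\geq0
\qquad\text{for all }y\text{ and all }\tau>0 .$$
Dividing by $\tau$, we see that any finite limit point $z$ of $g(\tau u+\xi)$,
as $\tau\to\infty$, satisfies $\langle z,u\rangle=h(u)$. Being in the closure
of the range of $g$, it is a subgradient of $h$ at $u$. By \eqref{hyp} and
Fatou's lemma, such a limit point exists for almost every $\xi$. So the convex
function $h$ is finite on $C$, and differentiable on a dense subset of the
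interior of $C$.

At a point $u$ of this subset, the only possible limit point is
$z=\nabla h(u)$, whatever $\xi$ is. Fatou's lemma now gives
$$c\,\tr V\geq\bE|\xi-z|_V^2=\tr V+|z|_V^2,\qquad
|z|_V\geq\frac{\langle z,u\rangle}{|u|_{V^{-1}}}
\geq\frac{\langle z^0,u\rangle}{|u|_{V^{-1}}}.$$
Let $u\to u^0$. As $|u^0|_{V^{-1}}^2=1+d^{-1/2}$, we get
$c\geq2-O(d^{-1/4})$, and $d$ is arbitrary.
\end{proof}

The best constant thus lies between $2$ and $(3+\sqrt5)/2$. We do not know its
exact value.

In the other direction there is no universal constant. A two-step estimator
cannot use a small, well observed component of the signal to recover a larger
component which the operator hides.

\begin{thm}\label{converse}
Let $x,u,w\in\bR^n$ with $|Fw|\leq\eps$. Every two-step estimator satisfies
\begin{equation}\label{twopoint}
\max_\pm R(x_T,x\pm u)\geq e^{-1}\big(|u|-|u-w|\big)_+^2 .
\end{equation}
In particular, if $n\geq2$ and $D$ is the line spanned by $\psi_1+\psi_n$, then
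$$\inf_J\sup_{x_0\in D}R(\tilde x_J,x_0)\leq\frac{2\eps^2}{\la_1^2},\qquad
\inf_J\sup_{x_0\in D}R(\hat x_J,x_0)\geq\frac{\eps^2}{16\la_n^2}.$$
\end{thm}

\begin{proof}
Let $\rho$ be the left side of \eqref{twopoint}. The mean
$f(x_0)=\bE\,T(x_0+\eps F^{-1}\xi)$ is a $1$-Lipschitz function of $x_0$. The
likelihood ratio of the signal $x\pm(u-w)$ against $x\pm u$ has second moment
$\exp(|Fw|^2/\eps^2)\leq e$. By the Cauchy--Schwarz inequality,
$$|f(x\pm(u-w))-(x\pm u)|\leq\sqrt{e\rho}.$$
The triangle inequality gives $2|u|\leq2\sqrt{e\rho}+2|u-w|$, which is
\eqref{twopoint}.

For the lower bound on $D$, take $x=0$, $u=\eps\la_n^{-1}(\psi_1+\psi_n)$ and
$w=\eps\la_n^{-1}\psi_n$, and note that $(\sqrt2-1)^2/e>1/16$. For the upper
bound, least squares restricted to $D$ has risk $2\eps^2/(\la_1^2+\la_n^2)$ at
every point of $D$.
\end{proof}

\head{5. A DECONVOLUTION EXAMPLE}

The same gap appears with the plain $l^1$ norm. Index the coordinates by
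$\mathbf Z/n\mathbf Z$, with $n\geq4$. Let $F$ be the circular convolution
which multiplies the frequency $j\in(-n/2,n/2]$ by $\max(1,|j|)^{-t}$. All the
previous results apply after an orthogonal change of basis. The signals are the
unit spikes $e_i$, and $\tilde x$ is the Lasso in constrained form, which
minimizes $|y-Fx|$ subject to $\sum_l|x_l|\leq1$.

\begin{cor}
For the noise level $\eps=(n/4)^{-t}$,
$$\max_iR(\tilde x,e_i)\leq4^{2t-1}n^{6-2t},\qquad
\inf_J\max_iR(\hat x_J,e_i)\geq\frac1{64}.$$
\end{cor}

\begin{proof}
Let $x_0=e_i$ and $h=\tilde x-e_i$. We use a low frequency dual certificate, as
is customary in super-resolution. Put $c_l=\cos^2(\pi(l-i)/n)$. Then $c_i=1$,
and $0\leq c_l\leq1-4/n^2$ for $l\neq i$. Since
$\sum_{l\neq i}|\tilde x_l|\leq1-\tilde x_i$,
$$-\langle c,h\rangle\geq\frac4{n^2}(1-\tilde x_i)
\geq\frac2{n^2}\sum_l|h_l|\geq\frac2{n^2}|h| .$$
The vector $c$ contains only the frequencies $0$ and $\pm1$, so
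$|\langle c,h\rangle|=|\langle c,Fh\rangle|\leq\sqrt n\,|Fh|$. Also
$|Fh|\leq\eps|\xi|$, because $F\tilde x$ is the projection of $y$ on a convex
set containing $Fe_i$. Hence $\bE|h|^2\leq n^6\eps^2/4$.

For the lower bound, apply \eqref{twopoint} with $x=(e_0+e_1)/2$ and
$u=(e_0-e_1)/2$, and let $w$ be the projection of $u$ on the frequencies
$|j|\geq n/4$. Then $|Fw|\leq\eps$, $|u|=1/\sqrt2$ and
$$|u-w|^2=\frac1n\sum_{0<|j|<n/4}\sin^2\frac{\pi j}n\leq\frac14 .$$
Finally, $(1/\sqrt2-1/2)^2/e>1/64$.
\end{proof}

For $t>3$ the ordinary Lasso recovers every spike at a polynomial rate, while
no convex penalty makes the adapted loss uniformly consistent on these signals.
By Theorem \ref{GM}, the opposite situation cannot occur for any operator or
any class of signals.

\head{BIBLIOGRAPHY}

\bib{A.~C. Aitken}{On least squares and linear combination of observations}
{Proc. Roy. Soc. Edinburgh \textbf{55} (1935), p.~42--48}

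\bib{V.~I. Bogachev and A.~V. Kolesnikov}{Sobolev regularity for the
Monge--Amp\`ere equation in the Wiener space}{Kyoto J. Math. \textbf{53}
(2013), p.~713--738, arXiv:1110.1822}

\bib{Y.~Brenier}{Polar factorization and monotone rearrangement of
vector-valued functions}{Comm. Pure Appl. Math. \textbf{44} (1991), p.~375--417}

\bib{L.~D. Brown and M.~G. Low}{A constrained risk inequality with applications
to nonparametric functional estimation}{Ann. Statist. \textbf{24} (1996),
p.~2524--2535}

\bib{L.~A. Caffarelli}{Monotonicity properties of optimal transportation and
the FKG and related inequalities}{Comm. Math. Phys. \textbf{214} (2000),
p.~547--563}

\bib{L.~Cavalier, G.~K. Golubev, D.~Picard and A.~B. Tsybakov}{Oracle
inequalities for inverse problems}{Ann. Statist. \textbf{30} (2002), p.~843--874}

\bib{S.~Chewi and A.-A. Pooladian}{An entropic generalization of Caffarelli's
contraction theorem via covariance inequalities}{C. R. Math. Acad. Sci. Paris
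\textbf{361} (2023), p.~1471--1482, arXiv:2203.04954}

\bib{A.~Cohen}{All admissible linear estimates of the mean vector}{Ann. Math.
Statist. \textbf{37} (1966), p.~458--463}

\bib{D.~Cordero-Erausquin and A.~Figalli}{Regularity of monotone transport maps
between unbounded domains}{Discrete Contin. Dyn. Syst. \textbf{39} (2019),
p.~7101--7112, arXiv:1902.07621}

\bib{A.~S. Dalalyan and J.~Salmon}{Sharp oracle inequalities for aggregation of
affine estimators}{Ann. Statist. \textbf{40} (2012), p.~2327--2355}

\bib{I.~Daubechies, M.~Defrise and C.~De~Mol}{An iterative thresholding
algorithm for linear inverse problems with a sparsity constraint}{Comm. Pure
Appl. Math. \textbf{57} (2004), p.~1413--1457}

\bib{D.~L. Donoho}{Nonlinear solution of linear inverse problems by
wavelet--vaguelette decomposition}{Appl. Comput. Harmon. Anal. \textbf{2}
(1995), p.~101--126}

\bib{D.~L. Donoho and I.~M. Johnstone}{Ideal spatial adaptation by wavelet
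shrinkage}{Biometrika \textbf{81} (1994), p.~425--455}

\bib{N.~Garc\'{\i}a Trillos and B.~Sen}{A new perspective on denoising based on
optimal transport}{arXiv:2312.08135 (2023)}

\bib{T.~Hohage and P.~Miller}{Optimal convergence rates for sparsity promoting
wavelet-regularization in Besov spaces}{Inverse Problems \textbf{35} (2019),
065005}

\bib{A.~Q. Jaffe, N.~Ignatiadis and B.~Sen}{Constrained denoising, empirical
Bayes, and optimal transport}{arXiv:2506.09986 (2025)}

\bib{J.~Jia and K.~Rohe}{Preconditioning the Lasso for sign consistency}
{Electron. J. Stat. \textbf{9} (2015), p.~1150--1172}

\bib{I.~M. Johnstone and D.~Paul}{Adaptation in some linear inverse problems}
{Stat \textbf{3} (2014), p.~187--199}

\bib{A.~V. Kolesnikov}{Convexity inequalities and optimal transport of
infinite-dimensional measures}{J. Math. Pures Appl. \textbf{83} (2004),
p.~1373--1404}

\bib{J.-M. Loubes}{$l^1$ penalty for ill-posed inverse problems}{Comm. Statist.
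Theory Methods \textbf{37} (2008), p.~1399--1411}

\bib{J.-M. Loubes and C.~Lude\~na}{Adaptive complexity regularization for
linear inverse problems}{Electron. J. Stat. \textbf{2} (2008), p.~661--677}

\bib{J.-J. Moreau}{Proximit\'e et dualit\'e dans un espace hilbertien}{Bull.
Soc. Math. France \textbf{93} (1965), p.~273--299}

\bib{C.~R. Rao}{Estimation of parameters in a linear model}{Ann. Statist.
\textbf{4} (1976), p.~1023--1037}

\bib{A.~Rastogi, T.~A. Bubba, T.~Helin and L.~Ratti}{Statistical inverse
learning and $\ell^1$-regularization}{arXiv:2607.07468 (2026)}

\bib{M.~Talagrand}{Transportation cost for Gaussian and other product measures}
{Geom. Funct. Anal. \textbf{6} (1996), p.~587--600}

\bib{S.~I. Valdimarsson}{On the Hessian of the optimal transport potential}
{Ann. Sc. Norm. Super. Pisa Cl. Sci. (5) \textbf{6} (2007), p.~441--456}

\bib{F.~L. Wauthier, N.~Jojic and M.~I. Jordan}{A comparative framework for
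preconditioned Lasso algorithms}{Advances in Neural Information Processing
Systems \textbf{26} (2013)}

\bib{F.~Weidling, B.~Sprung and T.~Hohage}{Optimal convergence rates for
Tikhonov regularization in Besov spaces}{SIAM J. Numer. Anal. \textbf{58}
(2020), p.~21--47}

\end{document}
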